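\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\ball}{{\sf B}}
\newcommand{\hb}{{\sf hb}}
\newcommand{\Canon}{\textsc{Canon}}
\newcommand{\Low}{\textsc{LowDegree}}

\title{Pooling Without Loss:\\ Linear-Time Canonization of Graphs of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) usually pay for expressivity with running time.
We show that on graphs of bounded treewidth, complete expressivity is available at linear cost.
We make three contributions:
(1)~We give a deterministic algorithm that canonically labels $n$-vertex graphs of treewidth $k$ in time $f(k)\cdot n$. In particular, isomorphism of graphs of bounded treewidth is decidable in linear time. The fixed-parameter algorithm of Lokshtanov, Pilipczuk, Pilipczuk and Saurabh takes time $f(k)\cdot n^5$.
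(2)~We prove the structure theorem on which the algorithm rests: a connected graph of bounded degree and treewidth in which few local neighborhoods occur has few orbits.
(3)~On every class of bounded expansion, including all proper minor-closed classes, we give a linear-time message-passing test that is at least as expressive as any prescribed number of rounds of the Weisfeiler--Leman test of any prescribed dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The expressivity of a graph neural network (GNN) is commonly measured by the pairs of non-isomorphic graphs that it tells apart. Standard message passing has the power of color refinement, or 1WL \cite{Xu,Morris}. The $\ell$-dimensional Weisfeiler--Leman test ($\ell$WL) is stronger, but it colors all $n^\ell$ tuples of vertices, however sparse the graph is.

Barcel\'o, Jogl, Kozachinskiy, Lanzinger, Neumann and Rojas \cite{EB} ask whether 1WL can be surpassed at near-linear cost on sparse graphs. Their test EB-1WL achieves this by passing messages along edges and triangles. It still confuses an $8$-cycle with two $4$-cycles, although these graphs have treewidth two. Graphs of small treewidth are a natural first target, since they include almost all molecules in biochemical databases \cite{YAM}. This raises the question of how far one can go: \emph{Can all graphs of bounded treewidth be told apart in linear time?} For trees the answer is classical \cite{AHU}. For general bounded treewidth it was, to our knowledge, open for algorithms of any kind.

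Many sparse graphs, such as planar graphs, have large treewidth. For them there is a second question: \emph{Can message passing at linear cost match higher-order GNNs of every fixed order and depth?}

\textbf{Our contributions.}
The answer to both questions is yes.
\begin{enumerate}
\item Our main result is that graphs of treewidth $k$ can be canonically labeled in deterministic time $f(k)\cdot n$ (Theorem~\ref{thm:main}). The dependence on $n$ is optimal. With the labels as input features, one round of ordinary message passing is a complete invariant.
\item A connected graph of bounded degree and treewidth that has few isomorphism types of large balls has boundedly many orbits (Theorem~\ref{thm:orbits}).
\item On every class of bounded expansion, a message-passing test on $O(n)$ tuples determines all formulas of counting logic up to any fixed quantifier depth (Theorem~\ref{thm:hub}). It therefore subsumes $L$ rounds of $\ell$WL for fixed $L$ and $\ell$, on vertices, on pairs of vertices and on whole graphs.
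\end{enumerate}
The main algorithm is a form of graph pooling. Given any small set of vertices chosen in an isomorphism-invariant way, we shrink the graph to a size proportional to that set, without losing information and without increasing the treewidth. Vertices of large degree provide such a set, and so do vertices with a rare neighborhood. Some graphs, such as cycles, have neither. Theorem~\ref{thm:orbits} shows that these graphs are so symmetric that it suffices to try a constant number of roots.

\textbf{Related work.}
For \emph{isomorphism of graphs of treewidth $k$}, Bodlaender \cite{Bod90} obtained time $O(n^{k+4.5})$. Lokshtanov, Pilipczuk, Pilipczuk and Saurabh \cite{LPPS} proved fixed-parameter tractability, with a canonization algorithm running in time $2^{O(k^5\log k)}n^5$. Later work improved the dependence on $k$ \cite{GNSW} and achieved logarithmic space \cite{ES}. Time $O(n\log n)$ is known for $k\le3$ \cite{AP}; we know of no earlier near-linear bound for any $k\geq4$. Linear time is known for planar graphs \cite{HW} and has been announced for bounded genus \cite{Kaw}. Our plan of reducing the graph until it is highly regular follows Hopcroft and Wong \cite{HW}. We credit the other ingredients where they are used.

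On the side of \emph{expressive GNNs}, graphs of treewidth $k$ are identified by $k$WL, and dimension $\Omega(k)$ is necessary \cite{GM,KN}. PlanE \cite{PlanE} turns a planar isomorphism algorithm into a complete architecture. Local variants of $\ell$WL \cite{MRM} reduce the number of messages but keep $n^\ell$ tuples. On general graphs, deciding $\ell$WL equivalence was recently shown to require time $n^{\Omega(\ell)}$ \cite{OAI} and to be XP-complete \cite{Parity}. On classes of bounded expansion, any one fixed first-order sentence or aggregate query can be evaluated efficiently \cite{DKT,Tor}. Theorem~\ref{thm:hub} uses related tools, but gives a single invariant coloring for infinitely many formulas at once.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs.}
Graphs $G=(V,E)$ are simple and vertex-colored, and isomorphisms preserve colors. They are finite, except for one limit graph in Section~\ref{sec:orbits}. We write $n=|V|$ and $[j]=\{1,\dots,j\}$. For $C\subseteq V$, the set $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$. The \emph{ball} $\ball_r(v)$ is the subgraph induced by the vertices at distance at most $r$ from $v$, rooted at $v$. Its isomorphism type is the \emph{$r$-type} of $v$. If degrees are at most $\Delta\geq2$, it has at most $\Delta^{r+1}$ vertices. An \emph{orbit} is an orbit of the automorphism group on $V$.

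\paragraph{Canonical labelings.}
A \emph{labeling} is a bijection $V\to[n]$. Its \emph{code} is the list of colors in the order of the labels, followed by the sorted list of relabeled edges. An algorithm computes \emph{canonical} labelings if isomorphic inputs receive equal codes. The code is then a complete invariant.

We use a word RAM with words of $O(\log n)$ bits, and input colors are integers of size $n^{O(1)}$. Strings of total length $O(n)$ over an alphabet of size $O(n)$ can be sorted in time $O(n)$ \cite{AHU}. Before calling a subroutine on a graph, we replace its vertex names and colors by their ranks in that graph. This takes isomorphic graphs to isomorphic graphs, and one radix sort does it for a whole batch of calls.

\paragraph{Treewidth and logic.}
Fix $k\geq1$. Through Section~\ref{sec:canon}, input graphs have treewidth at most $k$, and $O(\cdot)$ hides factors depending on $k$. Such graphs have at most $kn$ edges. We use the following known facts, in which MSO is monadic second-order logic over graphs with unary predicates.
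\begin{enumerate}
\item[(F1)] For a fixed MSO formula with at most one free vertex variable, all satisfying assignments in a graph of treewidth at most $k$ can be computed in time $O(n)$, by an algorithm computable from the formula and $k$ \cite{Bod96,FFG}.
\item[(F2)] Having treewidth at most $k$ is expressed by an MSO sentence computable from $k$, since the forbidden minors are computable \cite{Lag}. Let $q_0$ be its quantifier depth.
\item[(F3)] Up to equivalence, there are finitely many MSO sentences of quantifier depth at most $q_0$ over a given vocabulary. Those true in a disjoint union are determined by those true in its parts \cite{CE}.
\item[(F4)] An inclusion-minimal $v$--$y$ separator $S\subseteq V\setminus\{v,y\}$ is \emph{important} if no $v$--$y$ separator of size at most $|S|$ leaves a strictly larger set (under inclusion) reachable from $v$. There are at most $4^s$ important $v$--$y$ separators of size at most $s$ \cite{Marx,CLL}.
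\end{enumerate}

\paragraph{WL test.}
\emph{Counting logic} is first-order logic with the quantifiers $\exists^{\geq p}$ for all $p\geq 1$. The color of an $\ell$-tuple after $L$ rounds of $\ell$WL is defined by a counting formula of quantifier depth $L$. Hence graphs distinguished after $L$ rounds disagree on a sentence of depth $L+\ell$ \cite{CFI}.

\section{Lossless pooling}
\label{sec:pooling}

In this section we shrink a graph $G$ with a given set $B\subseteq V$ to $O(|B|+1)$ vertices. If invariance is not required, this is the protrusion replacement used in graph reduction and kernelization \cite{ACPS,Meta}. We need each step to commute with isomorphisms.

\subsection{Choosing the vertices to keep}

Set $s=2k+2$ and $b=s+s^24^s$. A \emph{chip} is an inclusion-maximal set among the nonempty connected sets $C\subseteq V\setminus B$ with $|N(C)|\le s$. Chips, and their analysis through important separators, are adapted from Cygan et al.\ \cite{Bisection}. Define
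\[
\cl(B)\ :=\ \{v \mid v\text{ lies in no chip}\}\ \cup\ \bigcup_{C\text{ a chip}}N(C).
\]
This set contains $B$, and its definition involves no choices. It is MSO-definable from $B$, so by (F1) it can be computed in time $O(n)$.

\begin{lemma}
\label{lem:closure}
Let $X=\cl(B)$. Every component $D$ of $G-X$ satisfies $|N(D)|\le b$. Moreover, $|X|$ plus the number of distinct sets $N(D)$ is at most $c_0(|B|+1)$, for an integer $c_0$ computable from $k$.
\end{lemma}
\begin{proof}
We first show that each vertex $v$ lies in at most $4^s$ chips. Add a vertex $y$ adjacent to all of $B$. For any $v$--$y$ separator of size at most $s$, the set reachable from $v$ is connected, avoids $B$ and has at most $s$ neighbors. So it cannot strictly contain a chip. If $C\ni v$ is a chip, it follows that $N(C)$ is an important $v$--$y$ separator, with reachable set $C$. Now apply (F4).

Let $D$ be a component of $G-X$. It meets some chip $C$ and avoids $N(C)$, so $D\subseteq C$. Consider $x\in N(D)\setminus N(C)$. Then $x\in C\cap X$, so $x\in N(C')$ for a chip $C'\neq C$. The connected set $C'$ meets $C\cup N(C)$ and is not contained in $C$. Hence it meets $N(C)$. There are at most $s4^s$ such chips, which gives $|N(D)|\le s+s^24^s$.

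For the size bounds we use a standard construction \cite{FLMS}. Given $Y\subseteq V$, take a rooted tree decomposition of width at most $k$. For each $y\in Y$ mark a node whose bag contains $y$, and close the marked nodes under least common ancestors. At most $2|Y|$ nodes are marked, so the union $Y^+$ of their bags has size at most $s|Y|$. A component of the unmarked part of the tree is adjacent to at most two marked nodes; if there are two, one is the closest marked ancestor of the other. So there is a family of at most $2|Y|+1$ sets of size at most $s$ such that the neighborhood of each component of $G-Y^+$ is contained in one of them.

Take $Y=B$. Each component of $G-B^+$ is contained in a chip. Thus the vertices in no chip belong to $B^+$, and a chip that avoids $B^+$ is a component of $G-B^+$, with all its neighbors in $B^+$. At most $4^s|B^+|$ chips meet $B^+$. Therefore $|X|\le(1+s4^s)s|B|$.

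Now take $Y=X$. At most $s|X|$ components of $G-X$ meet $X^+$. The others are components of $G-X^+$, and have at most $2^s(2|X|+1)$ distinct neighborhoods.
\end{proof}

\subsection{Replacing the remaining vertices}

A \emph{piece} of arity $j\le b$ is a nonempty colored graph in which each vertex also carries a set of \emph{ports} from $[j]$, such that every port occurs in every connected component. We allow $j=0$. Isomorphisms and codes of pieces treat the ports as part of the color. For a permutation $\gamma$ of $[j]$, let $\gamma P$ be the piece $P$ with its ports renamed by $\gamma$, and let
\[
\Gamma(P):=\{\gamma\mid\gamma P\cong P\}.
\]
Given a vertex set $S$ of another graph and a bijection $\sigma\colon S\to[j]$, we \emph{glue} $P$ along $\sigma$ by adding a copy of $P$ and joining each $x\in S$ to the vertices with port $\sigma(x)$.

The \emph{profile} of $P$ consists of $j$, the group $\Gamma(P)$, and the MSO sentences of depth at most $q_0$ true in $P$, where sentences may mention ports but not colors. There are finitely many profiles. Fix an enumeration, in order of size, of all pieces $P$ with colors in $[|P|]$. The \emph{representative} of a piece is the first piece in this list with the same profile. One exists, because the piece itself is listed up to renaming of colors. Let $g=g(k)$ be the largest size of a representative.

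Let $X=\cl(B)$. For each neighborhood $S$ of a component of $G-X$ and each bijection $\sigma\colon S\to[|S|]$, let $P(S,\sigma)$ be the union of all components with neighborhood exactly $S$. A vertex has port $\sigma(x)$ if it is adjacent to $x\in S$. Note that $P(S,\gamma\sigma)=\gamma P(S,\sigma)$. Assume that the components of all these pieces have been labeled by some fixed canonical algorithm. Sorting the components by their codes gives a canonical labeling of each $P(S,\sigma)$.

\paragraph{Pooling.}
For each $S$, choose $\sigma_S$ so that the code of $P(S,\sigma_S)$ is smallest. The \emph{rank} of $S$ is the position of this code in the sorted list of the distinct codes so obtained. The \emph{pooled graph} $G/X$ is $G[X]$ with the representative of $P(S,\sigma_S)$ glued along $\sigma_S$, for every $S$. Vertices of $X$ keep their colors. A vertex glued at $S$ gets a fresh color, consisting of the rank of $S$ and its color in the representative.

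\paragraph{Lifting.}
A labeling $\lambda$ of $G/X$ \emph{lifts} to a labeling of $G$. First number $X$ in the order of $\lambda$. Then go through the sets $S$ in the lexicographic order given by these numbers. For each, append the vertices of $P(S,\sigma)$ in their canonical order, where $\sigma$ is the increasing bijection.

\begin{lemma}
\label{lem:pool}
Let $c=gc_0$. The graph $G/X$ has treewidth at most $k$ and at most $c(|B|+1)$ vertices. Suppose that some isomorphism $G\to H$ maps $X$ onto $Y$. Then $G/X\cong H/Y$, and labelings of these two graphs with equal codes lift to labelings with equal codes.
\end{lemma}
\begin{proof}
The size bound follows from Lemma~\ref{lem:closure}. Gluing is a disjoint union followed by a quantifier-free definition of the new edges. By (F2) and (F3), exchanging a glued piece for its representative therefore preserves treewidth at most $k$. We exchange the pieces one at a time.

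Let $\varphi\colon G\to H$ be the given isomorphism. Then $P(S,\sigma\varphi)\cong P(\varphi S,\sigma)$ for all $S$ and $\sigma$. So the two graphs have the same list of smallest codes, and $S$ and $\varphi S$ have the same rank and representative. The permutation $\gamma=\sigma_{\varphi S}\,\varphi\,\sigma_S^{-1}$ satisfies
\[
\gamma P(S,\sigma_S)\cong P(\varphi S,\sigma_{\varphi S})\cong P(S,\sigma_S).
\]
It thus lies in the group of $P(S,\sigma_S)$, which is also the group of the representative. Hence $\varphi|_X$ extends over each glued copy, and $G/X\cong H/Y$.

Labelings with equal codes define a label-preserving isomorphism $\psi\colon G/X\to H/Y$. Because of the colors, $\psi$ maps $X$ onto $Y$. The copy glued at $S$ is the union of the components outside $X$ with neighborhood $S$. So $\psi$ maps it onto the copy glued at $\psi S$, and the ranks agree. Since the lists of smallest codes are the same, $P(S,\sigma_S)\cong P(\psi S,\sigma_{\psi S})$. Moreover, $\psi$ shows that $\sigma_{\psi S}\,\psi\,\sigma_S^{-1}$ lies in the group of the representative, and hence in that of $P(S,\sigma_S)$. Together these give
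\[
P(S,\sigma\psi)\cong P(\psi S,\sigma)
\]
for $\sigma=\sigma_{\psi S}$, and then for every $\sigma$ by renaming ports. Take $\sigma$ increasing. The two lifts then append pieces with equal codes in the same order. These codes record all edges outside $G[X]$ and $H[Y]$, so the lifts have equal codes.
\end{proof}

\paragraph{Computational cost of pooling.}
The pieces $P(S,\sigma)$ have at most $b!\,n$ vertices in total. Their codes can be sorted in time $O(n)$, which yields the bijections $\sigma_S$, the ranks and the groups. The rest of each profile is computed by (F1), and each representative is found by exhaustive search in constant time. Once the components are labeled, pooling and lifting thus take time $O(n)$.

\section{The symmetries of locally uniform graphs}
\label{sec:orbits}

Pooling needs a small invariant set $B$. We now study the graphs in which local information cannot provide one.

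\begin{theorem}
\label{thm:orbits}
For all $k$, $\Delta\geq2$ and $t$ there are $R$ and $M$ with the following property. If a connected graph of treewidth at most $k$ and maximum degree at most $\Delta$ has at most $t$ different $R$-types, then it has at most $M$ orbits.
\end{theorem}

\begin{proof}
The \emph{proof idea} is that a limit of counterexamples is an infinite graph that stays close to a line. Each counterexample arises by closing up a segment of this limit, and there are only boundedly many ways to do so. Parts 2--4 adapt arguments for transitive graphs: the isoperimetric inequality of Coulhon and Saloff-Coste \cite{CSC}, the fact that linear growth implies two ends \cite{IS}, and the local-to-global rigidity of quasi-trees \cite{ST}. Ring-like structure in finite vertex-transitive graphs was studied by DeVos and Mohar \cite{DM}. We give all details.

\paragraph{Part 1: The limit graph.}
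Suppose that the statement fails for $k,\Delta,t$. Then for each $j$ there is a graph $G_j$ as in the statement with at most $t$ different $j$-types and more than $j$ orbits. Rename its colors into $[t]$. Only finitely many $r$-types are now possible for each $r$. Passing to a subsequence, we may assume that for every $r$ the set of $r$-types of $G_j$ is eventually a fixed set $\mathcal T_r$. Below, $G$ denotes $G_j$ for sufficiently large $j$, and $n$ is its order. No constant depends on $j$.

The numbers $|\mathcal T_r|$ are nondecreasing and at most $t$, so they are constant from some $r_0$ on. Call the $r_0$-type of a vertex its \emph{kind}. For every $r$, a kind determines a unique member of $\mathcal T_r$. In particular, it determines the kinds of the neighbors. Since $G$ is connected, every kind occurs within distance $t$ of every vertex. So each kind has at least $n/\Delta^{t+1}$ vertices.

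The $r$-types belonging to one kind are nested balls. Their union is a connected graph $\Omega$, which is infinite because the orders of the $G_j$ are unbounded. Every ball of $\Omega$ occurs in $G_j$ for large $j$, and every kind occurs within distance $t$ of every vertex of $\Omega$. Thus the $r$-types of $\Omega$ are exactly $\mathcal T_r$. Two vertices of $\Omega$ of the same kind have isomorphic balls of all radii. By K\H{o}nig's lemma, an automorphism maps one to the other.

\paragraph{Part 2: Balls grow linearly.}
Fix $r\geq3$, and let $\beta\geq4$ be the smallest size of a ball in $\mathcal T_r$. In $G$, let every vertex $u$ pick a uniformly random vertex of $\ball_r(u)$ and a uniformly random shortest path to it. The expected number of paths through a vertex depends only on its $2r$-type, hence only on its kind. These expectations sum to at most $(r+1)n$. So each is at most $(r+1)\Delta^{t+1}$.

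Take a nice tree decomposition of $G$ with empty root and leaf bags. To each node associate the set of vertices that occur below it but not in its bag. Towards the root, these sets grow by at most one vertex or by the union of two sets. At a lowest node whose set $A$ has more than $\beta/4$ vertices, we therefore have $|A|\le\beta/2$. Also $|N(A)|\le k+1$. Each path starting in $A$ leaves $A$ with probability at least $1/2$, and so
\[
\beta/8\ \le\ (k+1)(r+1)\Delta^{t+1}.
\]
Every ball of radius $r-t$ lies in an $r$-ball of each kind. Hence there is a constant $C$ such that all balls of radius $r\geq1$ in $\Omega$ have at most $Cr$ vertices.

\paragraph{Part 3: The limit stays close to a line.}
The graph $\Omega$ has arbitrarily long shortest paths, and automorphisms move their midpoints into a fixed finite set. By K\H{o}nig's lemma there is a \emph{line} $(x_i)_{i\in\mathbb Z}$ with $\dist(x_i,x_{i'})=|i-i'|$. We claim that all vertices are within some distance $D\geq1$ of it.

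Suppose not, and let $d\geq20t$ be a multiple of $20$. Take a vertex at distance exactly $d$ from the line, with nearest point $x_h$. Together with $x_{h-d}$ and $x_{h+d}$, it forms three vertices at distance $d$ from $x_h$ and at least $d$ from each other. Given any $i$, apply an automorphism that moves $x_h$ to within distance $t$ of $x_i$. If all three images were within $d/10$ of the line, two of them would have nearest points on the same side of $x_i$. Their distance would be at most $2t+4d/10<d$, which is impossible.

So one image is farther than $d/10$ from the line. A shortest path to it from $x_i$ shows that $\ball_{2d}(x_i)$ has at least $d/20$ vertices whose distance from the line is in $(d/20,d/10]$. These balls are disjoint for distinct multiples $i$ of $5d$. For large $r$, at least $r/(5d)$ of them lie in $\ball_r(x_0)$, which thus has at least $r/100$ such vertices. For $d=20t,40t,80t,\dots$ the ranges of distances are disjoint. Using more than $100C$ of these values contradicts Part~2, and the claim follows.

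The claim has the following consequence, where $\delta:=6D$.
\begin{itemize}
\item[$(*)$] If the distances of three vertices from a common vertex lie in an interval of length $e$, then two of the three are within distance $e+\delta$ of each other.
\end{itemize}
Indeed, move all four vertices to nearest points of the line. Two of the three land on the same side of the fourth, and their indices differ by at most $e+4D$.

\paragraph{Part 4: The limit covers $G$.}
Set $d=2\delta+3$, $\mu=3d+3$ and $o=x_0$. Let $v$ be any vertex of $G$ of the same kind as $o$. We construct a map $p\colon\Omega\to G$ with $p(o)=v$ that maps every ball $\ball_\mu(x)$ isomorphically onto $\ball_\mu(p(x))$.

Let $\rho=4(\mu+D)$. There is $\rho'>\rho$ such that every isomorphism between two $(\rho'-1)$-balls of $\Omega$ agrees on the $\rho$-ball with an automorphism of $\Omega$. Indeed, up to automorphisms there are finitely many isomorphisms between $\rho$-balls, and one that extends to all radii extends to an automorphism, by K\H{o}nig's lemma. We take $j$ so large that the $\rho'$-types of $G$ are $\mathcal T_{\rho'}$.

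Choose an isomorphism $\psi_0\colon\ball_{\rho'}(o)\to\ball_{\rho'}(v)$. Suppose that $\psi_i$ maps $\ball_{\rho'}(x_i)$ isomorphically onto a $\rho'$-ball of $G$, where $i\geq 0$. There are $y\in\Omega$ and an isomorphism $\theta\colon\ball_{\rho'}(y)\to\ball_{\rho'}(\psi_i(x_{i+1}))$. The map $\theta^{-1}\psi_i$ is an isomorphism from $\ball_{\rho'-1}(x_{i+1})$ to $\ball_{\rho'-1}(y)$. So it agrees on $\ball_\rho(x_{i+1})$ with an automorphism $\alpha$. Then $\psi_{i+1}:=\theta\alpha$ is an isomorphism defined on $\ball_{\rho'}(x_{i+1})$ that agrees with $\psi_i$ on $\ball_\rho(x_{i+1})$. Negative indices are handled in the same way.

Put $p(x)=\psi_i(x)$ for any $i$ with $\dist(x,x_i)\le\rho/4$. Two such indices differ by at most $\rho/2$. All points of the line between them are within distance $\rho$ of $x$, so $p$ is well defined. Every $\mu$-ball lies in some $\ball_{\rho/4}(x_i)$, so $p$ has the required property.

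In particular, $p$ does not increase distances, and every path in $G$ lifts to a path in $\Omega$ from any preimage of its first vertex. So $p$ is onto, and lifting shortest paths shows that $(*)$ also holds in $G$.

\paragraph{Part 5: Counting the ways to close up.}
Let $r\geq\mu$ be the largest radius for which $p$ is injective on $\ball_r(o)$. By path lifting, $p$ maps the vertices of $\ball_r(o)$ bijectively to those of $\ball_r(v)$ and preserves their distances from the root. It also maps $\ball_{r-1}(o)$ isomorphically onto $\ball_{r-1}(v)$. We show that this ball contains all but boundedly many vertices of $G$.

There are distinct $x,y\in\ball_{r+1}(o)$ with $p(x)=p(y)$ and $\dist(o,x)=r+1$. Note that $\dist(x,y)>\mu$. Let $x'$ be a neighbor of $x$ at distance $r$ from $o$. The vertex $y$ has a neighbor with image $p(x')$. This neighbor is not $x'$, so it lies outside $\ball_r(o)$, and hence $\dist(o,y)\geq r$. Choose $y'$ at distance $r$ from $o$, equal or adjacent to $y$. Then
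\[
\dist(x',y')>3d\qquad\text{and}\qquad\dist(p(x'),p(y'))\le2.
\]
By $(*)$ with $e=0$, every vertex at distance $r$ from $o$ is within $\delta$ of $x'$ or $y'$. So every vertex at distance $r$ from $v$ is within $\delta+2$ of $z:=p(x')$.

Suppose that some vertex $u$ of $G$ has distance $r+d$ from $v$. Let $a$ and $a'$ be the vertices at distance $r-d$ from $o$ on shortest paths to $x'$ and $y'$. The distances of $u$, $p(a)$ and $p(a')$ from $z$ all lie in $[d,d+\delta+2]$. By $(*)$, two of them are within $2\delta+2<d$ of each other. As $u$ is at distance at least $2d$ from the other two, a path of length less than $d$ joins $p(a)$ to $p(a')$. Its lift from $a$ stays in $\ball_r(o)$, and so ends at $a'$ by injectivity. This gives $\dist(x',y')<3d$, a contradiction.

All vertices outside $\ball_{r-1}(v)$ therefore lie in $\ball_\mu(z)$, so there are at most $\Delta^{\mu+1}$ of them. Their neighbors in $\ball_{r-1}(v)$ are at distance exactly $r-1$ from $v$, and by $(*)$ there are at most $2\Delta^{\delta+1}$ vertices at that distance. Thus, given $r$, the rooted graph $(G,v)$ arises from $\ball_{r-1}(o)$ in one of boundedly many ways. The size of $\ball_{r-1}(o)$ increases strictly with $r$ and lies between $n-\Delta^{\mu+1}$ and $n$. So for the given $n$ there are also boundedly many possible values of $r$.

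It follows that the vertices of the same kind as $o$ form at most $M_0$ orbits of $G$, for a constant $M_0$. Every vertex is within distance $t$ of one of them, so $G$ has at most $M_0\Delta^{t+1}$ orbits. For large $j$ this contradicts the choice of $G_j$.
\end{proof}

\section{Canonization in linear time}
\label{sec:canon}

We now combine the two previous sections. With $b$ and $c$ as in Section~\ref{sec:pooling}, set
\[
\Delta=16ck,\qquad t=12c\cdot b!,\qquad w=t\,\Delta^{M+1},
\]
where $R$ and $M$ are given by Theorem~\ref{thm:orbits} for $k,\Delta,t$. The algorithm consists of two procedures that call each other. \emph{Brute force} means trying all labelings and returning one with the smallest code.

\medskip\noindent
$\Canon(G)$, for a graph $G$ of treewidth at most $k$:
\begin{enumerate}
\item If $G$ has at most $8c$ vertices, use brute force.
\item Let $B$ be the set of vertices of degree greater than $\Delta$, and let $X=\cl(B)$.
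\item Label every component of every piece $P(S,\sigma)$ by \Low.
\item Return the lift of $\Canon(G/X)$.
\end{enumerate}

\noindent
$\Low(K)$, for a connected graph $K$ of treewidth at most $k$ and degree at most $\Delta$:
\begin{enumerate}
\item If $K$ has at most $w$ vertices, use brute force.
\item Compute the $R$-types of all vertices. If there are more than $t$ types, there is one \emph{source set} $A$: the vertices of the rarest type, with ties broken by the brute-force codes of the balls. Otherwise pick any vertex $v_0$; the source sets are the sets $\{v\}$ with $v\in\ball_M(v_0)$.
\item For each source set $A$, record membership in $A$ in the colors and do the following.
\begin{enumerate}
\item Group the vertices by their distance from $A$ modulo $w$. Let $B$ be the union of $A$ and a smallest of the $w$ groups, with ties broken by the residue. Let $X=\cl(B)$.
\item Label every component of every piece $P(S,\sigma)$ by brute force.
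\item Compute the lift of $\Canon(K/X)$.
\end{enumerate}
\item Among these lifts, return one with the smallest code.
\end{enumerate}

\begin{theorem}
\label{thm:main}
There are a function $f$ and a deterministic algorithm that, given $k$ and a colored $n$-vertex graph of treewidth at most $k$, computes a canonical labeling in time $f(k)\cdot n$. In particular, within this time one can decide whether two such graphs are isomorphic, and find an isomorphism if they are.
\end{theorem}
\begin{proof}
We first analyze \Canon\ for fixed $k$. Then we remove the need to know the constants.

\paragraph{Part 1: Running time.}
Consider $\Low(K)$ with $n'>w$ vertices. The $R$-balls have bounded size, so Step~2 takes time $O(n')$. In Step~3, walking from any vertex towards $A$ reaches $B$ in fewer than $w$ steps. So every vertex of a component $D$ of $K-X$ is within distance $w-1$ of $N(D)$. By Lemma~\ref{lem:closure}, $|D|\le b\Delta^w$. Brute force therefore takes constant time per component. There are at most $\Delta^{M+1}$ source sets, so the procedure takes time $O(n')$ apart from its calls to \Canon.

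We bound the size of these calls by Lemma~\ref{lem:pool}. If there are more than $t$ types, the single call has size at most
\[
c\,(n'/t+n'/w+1)\ \le\ 3cn'/t.
\]
Otherwise the calls have total size at most
\[
\Delta^{M+1}\cdot c\,(2+n'/w)\ \le\ \Delta^{M+1}\cdot3cn'/w\ =\ 3cn'/t.
\]

Now consider $\Canon(G)$ with $n>8c$. Here $|B|\le2kn/\Delta=n/(8c)$, so $G/X$ has at most $n/8+c\le n/4$ vertices. The components in Step~3 avoid $B$, so they are valid inputs for \Low. They have at most $b!\,n$ vertices in total, and so lead to calls of \Canon\ of total size at most $3c\cdot b!\,n/t=n/4$.

Thus \Canon\ spends time $O(n)$ and recurses on graphs with at most $n/2$ vertices in total. All of them have treewidth at most $k$ by Lemma~\ref{lem:pool}, so the constants are the same at every level. Summing the geometric series gives time $O(n)$.

\paragraph{Part 2: Correctness.}
We show by induction on the number of vertices that both procedures are canonical. At each size we treat \Low\ first, since its calls are on strictly smaller graphs.

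Step~3(a) commutes with isomorphisms of $(K,A)$. By Lemma~\ref{lem:pool} and induction, the code computed for $A$ depends only on the isomorphism type of $(K,A)$. If there are more than $t$ types, the choice of $A$ commutes with isomorphisms as well, and we are done.

Otherwise $K$ has at most $M$ orbits by Theorem~\ref{thm:orbits}. If $\ball_{r}(v_0)$ and $\ball_{r+1}(v_0)$ meet the same orbits, then the union of these orbits is closed under taking neighbors, and so is all of $K$. Consequently,
\begin{equation}
\label{eq:meet}
\ball_M(v_0)\text{ meets all orbits of $K$, or more than $M$ of them.}
\end{equation}
Here it meets all orbits. Step~4 thus minimizes the code over all possible roots, and the result does not depend on $v_0$.

In \Canon, the choice of $X$ commutes with isomorphisms, and Step~3 is canonical by what we just proved. Lemma~\ref{lem:pool} and induction finish the argument.

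\paragraph{Part 3: One algorithm for all $k$.}
The procedures can be constructed from $k$ and the triple $(g,R,M)$. Try all triples of positive integers in a fixed order. Abort a run if it needs a representative with more than $g$ vertices, or if some call of \Low\ obtains more than $M$ different codes. Part~1 shows that every run takes linear time, with a constant depending on $k$ and the triple.

The induction of Part~2 shows that runs on isomorphic inputs either both abort or return equal codes. The only new case is a call of \Low\ with at most $t$ types and more than $M$ orbits. Roots in different orbits give different codes, so by \eqref{eq:meet} such a call aborts for every choice of $v_0$. Hence the first triple that does not abort is the same for isomorphic inputs. The true triple never aborts, so the triples that are tried are bounded in terms of $k$.
\end{proof}

\paragraph{Consequences for GNNs.}
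The labeling can serve as a positional encoding. It also gives the finest possible invariant partition of the vertices, which is the relevant notion for node-level tasks.

\begin{corollary}
On graphs of bounded treewidth, the following hold.
\begin{enumerate}
\item One can compute vertex features in time $O(n)$ such that one round of 1WL distinguishes two graphs exactly when they are non-isomorphic.
\item A uniformly random automorphism can be sampled in expected time $O(n)$. The orbits can be computed in expected time $O(n\log n)$, with error probability at most $1/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, add the canonical label to the color of each vertex. The multiset of colors after one round carries the same information as the code.

For the second, let $\lambda$ be the canonical labeling of $G$. Rename the vertices by a uniformly random permutation $\pi$, sort the adjacency lists, and compute the canonical labeling $\lambda'$ of $\pi G$. Then $\lambda^{-1}\lambda'\pi$ is an automorphism. It is uniform, because replacing $\pi$ by $\pi\alpha$ for an automorphism $\alpha$ does not change $\pi G$.

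Start with the partition into singletons. Repeatedly sample $\alpha$ and merge the classes of $v$ and $\alpha(v)$ for all $v$. If an orbit consists of $j$ classes, at least $j-1$ of them contain at most half of it. Each of these takes part in a merge with probability at least $1/2$. So the expected excess of classes over orbits is multiplied by at most $3/4$ in each round, and $O(\log n)$ rounds suffice.
\end{proof}

\section{Hub-based WL test}
\label{sec:hub}

We turn to the second question. A \emph{depth-$r$ minor} is a minor whose branch sets have radius at most $r$. A class has \emph{bounded expansion} if, for every $r$, the depth-$r$ minors of its members have bounded average degree. Examples are all proper minor-closed classes and all classes of bounded degree. The property is preserved by taking depth-$r$ minors for a fixed $r$. It is also preserved by the lexicographic product with a fixed clique, which replaces each vertex by a fixed number of adjacent copies \cite{NO}. Fix such a class $\mathcal C$ and an integer $q\geq0$.

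\paragraph{Hubs.}
Given a graph of arboricity at most $a$, repeatedly delete all vertices of degree at most $4a$ at once, as in \cite{BE}. Each round removes at least half of the vertices, so this takes linear time. Let $\out(x)$ consist of $x$ and its neighbors that are deleted no earlier than $x$. Then $|\out(x)|\le4a+1$. Every nonempty clique $T$ has a vertex $x$ with $T\subseteq\out(x)$, namely one deleted first.

We use this to obtain an invariant version of the fraternal augmentations of Ne\v set\v ril and Ossona de Mendez \cite{NO}. Let $G_0=G\in\mathcal C$, write $\out_i$ for these sets in $G_i$, and put $W_0(v)=\out_0(v)$. Obtain $G_{i+1}$ from $G_i$ by turning every set $W_i(v)$ into a clique, and let
\[
W_{i+1}(v):=\bigcup_{x\in W_i(v)}\out_{i+1}(x).
\]
The arboricity bound used for $G_i$ is a constant depending only on $\mathcal C$ and $i$; we show below that it exists. We call the members of $W_i(v)$ the \emph{hubs} of $v$.

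\paragraph{Colors.}
A \emph{$0$-frame} of $v$ is an ordering of $W_0(v)$ that begins with $v$. An \emph{$(i+1)$-frame} $\bar a$ of $v$ is an ordering of $W_{i+1}(v)$ that begins with an $i$-frame $\bar a^-$ of $v$. For a possibly empty sequence $J$ of distinct positions, let $\bar a_J$ be the corresponding tuple. The color $\hb^{(0)}(\bar a)$ consists of the length of $\bar a$ and the input color of its first vertex. The update rule is
\begin{align*}
m^{(i)}(\bar s)&:=\{\!\{\,(\hb^{(i)}(\bar e),J)\mid \bar e\text{ is an $i$-frame and }\bar e_J=\bar s\,\}\!\},\\
\hb^{(i+1)}(\bar a)&:=\big(\,\hb^{(i)}(\bar a^-),\ |\bar a|,\ (m^{(i)}(\bar a_J))_J\,\big).
\end{align*}
Thus frames send messages to their subtuples, which send the aggregates back. The empty tuple acts as a global readout.

\begin{proposition}
For fixed $\mathcal C$ and $q$, the colors of all $q$-frames can be computed in time $O(n)$.
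\end{proposition}
\begin{proof}
We show by induction on $i$ that the graphs $G_i$ form a class of bounded expansion. This bounds their arboricity, and hence $|\out_i(x)|$ and $|W_i(v)|$.

For the induction step, take a lexicographic product of $G_i$ with a clique. Give each vertex $y$ a branch set made of its own copy of $y$, of each $x$ with $y\in\out_i(x)$, and of each $v$ with $y\in W_i(v)$. Boundedly many copies of each vertex suffice. If $y\in W_i(v)$, then $y\in\out_i(x)$ for some $x$ equal or adjacent to $v$ in $G_i$. So the branch sets have radius at most two, and they exhibit $G_{i+1}$ as a depth-$2$ minor of the product.

There are therefore $O(n)$ frames, and the multisets $m^{(i)}$ have total size $O(n)$. In each round we sort the multisets and the new colors and replace them by integer names, using common names for the graphs being compared.
\end{proof}

Two nonempty lists of $i$-frames \emph{match} if corresponding frames have equal colors and the concatenations of the lists have the same equality pattern.

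\begin{theorem}
\label{thm:hub}
Let $G,H\in\mathcal C$. If some $q$-frames of $v_1,\dots,v_\ell$ in $G$ match some $q$-frames of $v'_1,\dots,v'_\ell$ in $H$, then the two tuples satisfy the same counting formulas of quantifier depth at most $q$.

In particular, the tuples have the same color after $q$ rounds of $\ell$WL. If $L$ rounds of $\ell$WL distinguish $G$ from $H$ and $L+\ell\le q$, then the two graphs have no color $\hb^{(q)}$ in common.
\end{theorem}
\begin{proof}
We use induction on $q$, for all $\ell\geq1$ at once. Two distinct vertices are adjacent exactly when one occurs in a $0$-frame of the other. So matching $0$-frames determine all atomic formulas.

Suppose that the $(i+1)$-frames $\bar a_1,\dots,\bar a_\ell$ match $\bar a'_1,\dots,\bar a'_\ell$. Then their prefixes match too. Let $S=W_i(v_1)\cup\dots\cup W_i(v_\ell)$, and define $S'$ likewise in $H$. The common equality pattern gives a bijection $\theta\colon S\to S'$. We claim that
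\begin{equation}
\label{eq:messages}
m^{(i)}(\bar s)=m^{(i)}(\theta\bar s)\qquad\text{for every tuple $\bar s$ of distinct elements of $S$.}
\end{equation}
For the empty tuple, both sides are recorded in the colors of the frames. For any other tuple, assume by symmetry that the left side is nonempty. Then $\bar s$ lies in some $W_i(u)$, so it is a clique of $G_{i+1}$. It is contained in $\out_{i+1}(x)$ for one of its entries $x$. As $x\in W_i(v_h)$ for some $h$, the whole tuple lies in $W_{i+1}(v_h)$. Hence $\bar s=(\bar a_h)_J$ and $\theta\bar s=(\bar a'_h)_J$ for some $J$, and the equality of colors gives \eqref{eq:messages}.

Identify $S$ with $S'$ through $\theta$. The \emph{signature} of an $i$-frame consists of its color and the partial map that tells which positions hold which elements of $S$. By \eqref{eq:messages}, the number of frames with a given color whose map extends a given partial map is the same in $G$ and $H$. By inclusion--exclusion, so is the number of frames with each signature.

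The color of an $i$-frame records the lengths of its nested prefixes, so it determines which reorderings are again $i$-frames of the same vertex. By induction on the update rule, it also determines their colors. The signature of one frame of $u$ therefore determines the multiset of signatures of all frames of $u$. Two such multisets are thus equal or disjoint, and each belongs to equally many vertices of $G$ and $H$.

We obtain a bijection $u\mapsto u'$ from the vertices of $G$ to those of $H$ such that $u$ and $u'$ have $i$-frames with equal signatures. Appending these frames to the lists of prefixes gives matching lists. By induction, $(v_1,\dots,v_\ell,u)$ and $(v'_1,\dots,v'_\ell,u')$ satisfy the same formulas $\phi$ of depth at most $i$. Hence the original tuples agree on all formulas $\exists^{\geq p}y\,\phi$, and so on all formulas of depth at most $i+1$. The statements about $\ell$WL follow from Section~\ref{sec:prelim}.
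\end{proof}

By Grohe's theorem \cite{Grohe}, the colors $\hb^{(q)}$ also determine the homomorphism counts from all graphs of treedepth at most $q$. Since the test only aggregates multisets on an auxiliary graph of size $O(n)$, the usual constructions \cite{Xu,Morris} realize it by a message-passing GNN on inputs of any given size.

\section{Conclusion, Limitations and Future work}

Graphs of bounded treewidth can be canonized in linear time, so on these graphs complete expressivity has the same asymptotic cost as one layer of message passing. On all classes of bounded expansion, the same cost suffices for the distinguishing power of every higher-order test of fixed depth.

\emph{Limitations.}
The constants are far too large for direct use. The values $g$, $R$ and $M$ come from finiteness and compactness arguments, and we prove no computable bound on $f$. In this respect the bounds of \cite{LPPS,GNSW} are stronger. The canonization algorithm selects roots, so it is a preprocessing step and not itself a message-passing network. Theorem~\ref{thm:hub} applies only to a fixed number of rounds, and its coloring may be strictly finer than that of $\ell$WL.

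\emph{Future work.}
One open problem is to obtain linear time with a single-exponential dependence on $k$. Another is whether every proper minor-closed class admits canonization in near-linear time. Isomorphism on these classes is fixed-parameter tractable \cite{LPPS22}, but our pooling step relies on small separators, which large grids do not have.

\end{document}
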